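# Minimax Limits of Selective Sampling for Linear Label Ranking with Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much selective sampling can gain in the label ranking framework of Amini et al. [2], when the $A$ alternatives have independent standard Gaussian features in $\mathbb R^d$ and a linear scoring function agrees with all the binary relevance judgments. Suppose that $n$ labels are chosen from a pool of $m$ instances, with $m\ge d$ and $A^{O(1)}d\ln(2m/d)\le n\le m$. Up to factors polynomial in $A$, the minimax risk is then
$$\frac dm+\frac dn\Big(\frac dm\Big)^{1/(A-1)},$$
both for the rank loss and for the zero-one ranking cost. For the zero-one cost and $d\le n\le m\le d(A-1)^{(A-1)/2}$, no strategy improves the worst-case risk of random sampling by more than an absolute constant factor. If the number of relevant alternatives is known to take one of $s$ values, the exponent $1/(A-1)$ becomes $1/s$.

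## 1 Introduction

This paper gives matching lower and upper bounds for the active learning of label ranking functions. The framework is that of Amini, Usunier, Laviolette, Lacasse and Gallinari [2]. An instance is a query with $A$ alternatives, its label says which alternatives are relevant, and the learner chooses which instances of an unlabeled pool to have labeled.

Amini et al. select the instances on which the current ranker diverges most from a cross-validated reference. They observe savings over random sampling and over Brinker's extended margin heuristic [5], and they suggest improving the method by updating the reference. We ask how far any such improvement can go. We study a case that looks very favorable: the features are Gaussian, the labels are deterministic, and some linear ranker makes no errors.

Work on classification offers two kinds of answers. (a) Savings can be exponential. Homogeneous halfspaces under the Gaussian distribution, which is our problem for $A=2$, are learned to error $\varepsilon$ from about $d\ln(1/\varepsilon)$ labels and $d/\varepsilon$ unlabeled points [9,4]. (b) Savings can be limited by the pool or by uninformative answers. Dasgupta [8] constructed a distribution on which they depend on the pool size. Diakonikolas, Kane and Ma [10] showed that Gaussian halfspaces of bias $p$ need $\tilde\Omega(d/(p\ln m))$ labels to reach error $p/2$. Yan, Chaudhuri and Javidi [17] bounded the cost of abstentions. Kpotufe, Yuan and Zhao [12] showed that non-unique Bayes labels can remove all gain in noisy nonparametric classification, and we borrow their device of hiding the informative labels in random cells.

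These results do not settle the ranking problem, which has no rare class, no noise and no abstention. The theory of active ranking in [1,11,7] concerns other feedback, namely pairwise comparisons or labels of single items. The obstacle here is related to an observation of [2]: a label does not compare two relevant alternatives, or two irrelevant ones. The labeler cuts the ranked list at one place, and a cut at a wide score gap says almost nothing. To force an informative answer, the learner needs an instance on which *all* the gaps are small. Such instances are rare.

In this paper we show that this effect determines the minimax risk. Section 2 defines the model, in which the number of relevant alternatives takes one of $s$ allowed values. Section 3 proves a lower bound of order $d/m+(d/n)(d/m)^{1/s}$ for every strategy, with explicit dependence on $A$. It also shows that one fixed problem can force this bound infinitely often, and it treats the rank loss on long lists. Section 4 gives a matching strategy. For fixed $A$, small $\varepsilon$ and $m\ge36d/\varepsilon$, the number of labels needed for expected risk $\varepsilon$ is therefore
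$$\Theta\Big(d\ln\frac1\varepsilon+\frac d\varepsilon\Big(\frac dm\Big)^{1/s}\Big).$$
Already with three alternatives, a pool of size $\Theta(d/\varepsilon)$ only reduces the label complexity from $d/\varepsilon$ to $d/\sqrt\varepsilon$.

## 2 Notation

Let $A\ge2$ and $d\ge2$. An instance is a tuple $x=(x_1,\dots,x_A)$ of independent $N(0,I_d)$ vectors. A ranking function $\bar f$ maps instances to orderings of $\{1,\dots,A\}$. For $v\in\mathbb R^d$, the linear ranker $\bar f_v$ sorts the alternatives by decreasing score $v\cdot x_i$. For $v\ne0$, ties have probability zero and we ignore them.

We denote by $T_p(v,x)$ the set of the first $p$ alternatives under $\bar f_v$, and by $g_p(v,x)$ the gap between the $p$-th and $(p+1)$-th largest scores. Prior knowledge about the labels is a set $\mathcal P\subseteq\{1,\dots,A-1\}$ of allowed numbers of relevant alternatives, of size $s\ge1$. In the *unrestricted* case $s=A-1$. The largest allowed gap is
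$$g(v,x)=\max_{p\in\mathcal P}g_p(v,x).$$

**Definition 1 (Problem).** *A problem is a pair $(w,\phi)$, where $w$ is a unit vector and $\phi$ is a measurable map with $\phi(x)\in\{T_p(w,x):p\in\mathcal P\}$ almost surely. The label $\phi(x)$ is the set of relevant alternatives.*

Labels are thus deterministic, as in Assumption 7 of [2]. The rank loss $c_{Rloss}$ is the fraction of (relevant, irrelevant) pairs that are misordered. The zero-one cost $c_{0/1}$ equals 1 if some such pair is misordered, and 0 otherwise. Hence
$$\frac4{A^2}\,c_{0/1}\le c_{Rloss}\le c_{0/1}.\tag{1}$$
The risk of $\bar f$ is its expected cost on a fresh instance. Unless stated otherwise, the cost is $c_{0/1}$.

A *strategy* sees a pool of $m$ independent instances and adaptively asks for the labels of at most $n$ distinct members. It then returns any ranking function. It may be randomized, and it knows $\mathcal P$ and the distribution of instances. An initial labeled set counts toward both $m$ and $n$. This covers the algorithm of [2], with a fixed or an evolving reference.

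Let $R(n,m)$ be the infimum over strategies of the supremum over problems of the expected risk. Let $R_{Rloss}(n,m)$ be the same quantity for the rank loss. Random sampling corresponds to $R(n,n)$, which is at most $d/(n+1)$ by a classical argument (Lemma 10).

The letters $C,C_0,K,\kappa,\kappa_1,\kappa_2$ denote positive absolute constants, and $C$ may change from line to line. Entropies are in nats.

## 3 A Lower Bound for All Query Selection Strategies

In this section, we build a labeler that usually cuts at the widest gap and occasionally cuts at a very narrow one. The usual labels of the entire pool do not locate $w$ beyond a precision of order $(d/m)^{1/s}$. The occasional labels are too rare to locate it either, but they count in the risk.

### 3.1 Score Gaps and Critical Instances

Write $g_p=g_p(e_1,x)$ and $g=g(e_1,x)$. Their joint law is the same for any other unit vector.

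**Lemma 2.**

*(a) For every $Q\subseteq\{1,\dots,A-1\}$ and all $a_q\ge0$, we have $\mathbb P(g_q\le a_q\ \forall q\in Q)\le\prod_{q\in Q}(Aa_q/\sqrt{2\pi})$.*

*(b) If $0<r\le1/(16A)$, then $\mathbb P(r/2\le g_p\le r)\ge\min\{p,A-p\}\,r/32$.*

*(c) If $0<a\le2\sqrt A$, then $\mathbb P(g\le a)\ge\frac12\big(a/(2\sqrt A)\big)^s$.*

*Proof:* (a) The sorted scores $t_1>\dots>t_A$ have density $A!\,(2\pi)^{-A/2}\exp(-\frac12\sum t_i^2)$. For $q\in Q$, in decreasing order, bound the Gaussian density of $t_{q+1}$ by $1/\sqrt{2\pi}$ and integrate it over $[t_q-a_q,t_q]$. The remaining variables are ordered, so they contribute at most $1/(A-|Q|)!$. Finally, $A!/(A-|Q|)!\le A^{|Q|}$.

For the other parts, integrate out the mean score. The gap vector has density proportional to
$$\exp\Big(-\frac1{2A}\sum_{i<j}(g_i+\dots+g_{j-1})^2\Big)$$
on the positive orthant. This density is nonincreasing in each coordinate, and so are its marginals.

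(b) By symmetry, assume $p\le A/2$. If $t_{p+1}<-1$, then at least half of the scores are below $-1$. By Markov's inequality this has probability at most $0.32$. Given $t_{p+1}$, the $p$ larger scores, unordered, are independent Gaussians conditioned to exceed it. The Gaussian hazard rate is at least $1/4$ on $[-1,\infty)$, so
$$\mathbb P(g_p\le1/p)\ge0.68\,(1-e^{-1/4})\ge1/8.$$
By (a), $\mathbb P(g_p\le r)\le1/16$. Hence $(r,1/p]$ has mass at least $1/16$, and the density of $g_p$ is at least $p/16$ on $[0,r]$.

(c) We have $g^2\le2\sum t_i^2$, so $\mathbb P(g\le2\sqrt A)\ge1/2$. Now multiply the $s$ gaps indexed by $\mathcal P$ by $a/(2\sqrt A)$, and use the monotonicity of the density. ∎

We next fix the constants. Let $\Delta\sim N(0,2I_2)$, let $y\in[1/2,1]$, and let $u,u'$ lie in the unit disc with $\|u-u'\|\ge1/64$. Consider the probability that exactly one of $u\cdot\Delta$ and $u'\cdot\Delta$ exceeds $y$. Since $y>0$, it is positive and continuous in $(u,u',y)$. By compactness it has a minimum $\kappa\in(0,1]$. Set
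$$K=\frac4{\sqrt\kappa},\qquad r_0=\frac{s}{256KA^3}.$$

**Definition 3 (Critical instances).** *Fix $r\in(0,r_0]$. An instance is critical at $p\in\mathcal P$ if $r/2\le g_p\le r$, if $g_q>r$ for all $q\ne p$, and if $g_q>KAr$ whenever $|q-p|=1$. Its two candidates are the two sets of size $p$ lying between $T_{p-1}(e_1,x)$ and $T_{p+1}(e_1,x)$.*

An instance is critical at no more than one position. Let $G$ be the probability that an instance is critical. For $u$ in the unit ball of $e_1^\perp$, put $w_u=e_1+ru$.

**Lemma 4.** *We have $G\ge s^2r/256$. Moreover, let $\|u-u'\|\ge1/64$. With probability at least $\kappa G/2$, the instance $x$ is critical at some $p$, and $T_p(w_u,x)$ and $T_p(w_{u'},x)$ are its two distinct candidates.*

*Proof:* By Lemma 2(a,b), the probability of being critical at $p$ is at least
$$\frac{\min\{p,A-p\}\,r}{32}-\frac{A^2r^2}{2\pi}(A+2KA)\ \ge\ \frac{\min\{p,A-p\}\,r}{32}-KA^3r^2.$$
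Each value of $\min\{p,A-p\}$ occurs at most twice, so these values sum to at least $s^2/4$ over $\mathcal P$. Thus $G\ge s^2r/128-KsA^3r^2\ge s^2r/256$.

Now condition on $e_1$-scores that are critical at $p$, and let $i,j$ occupy positions $p,p+1$. The components of the features in $e_1^\perp$ remain standard Gaussian. The vector $w_u$ puts $j$ before $i$ exactly when $u\cdot(x_j-x_i)>g_p/r$, and $g_p/r\in[1/2,1]$. So $w_u$ and $w_{u'}$ order this pair differently with probability at least $\kappa$.

By Chebyshev's inequality, the $2A$ numbers $|u\cdot x_l|$ and $|u'\cdot x_l|$ are all below $KA/2$, except with probability $8/(K^2A)\le\kappa/2$. When they are, both rankers preserve $T_{p-1}(e_1,x)$ and $T_{p+1}(e_1,x)$. ∎

### 3.2 A Risk Bound for Every Pool Size

It is convenient to let the labeler toss coins. Given two problems $(w,\phi^0)$ and $(w,\phi^1)$, their *$\rho$-mixture* gives each drawn instance an independent coin $\xi\sim\mathrm{Bernoulli}(\rho)$ and the label $\phi^\xi(x)$. The next lemma removes the coins.

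**Lemma 5.** *For either cost, suppose that a strategy has expected risk at least $\eta>0$ on this mixture. Then it has expected risk at least $\eta/2$ on some problem $(w,\phi)$ with $\phi(x)\in\{\phi^0(x),\phi^1(x)\}$.*

*Proof:* Partition the instance space into $L$ cells of equal probability and toss one coin per cell. Each outcome defines a deterministic $\phi$. The pool and the test instance occupy distinct cells except with probability $(m+1)^2/L$, and in that case their coins are independent. So the expected risk, averaged over $\phi$, is at least $\eta-(m+1)^2/L$. Take $L$ large. ∎

Define
$$\mu=\min\Big\{1,\ \sqrt s\Big(\frac dm\Big)^{1/s}\Big\},\qquad\Psi(n,m)=\Big(\frac sA\Big)^3\Big(\frac dm+\mu\,\frac dn\Big).$$
The parameter $\delta$ below is needed only for Theorem 8. On a first reading, take $\delta=\infty$.

**Proposition 6.** *Let $d\le n\le m$ and $r=r_0\mu$. Let $\delta\in(0,\infty]$ satisfy $8A^2m\,e^{-\delta^2/(8r^2)}\le d$, and let $p^*$ be a measurable map from instances to $\mathcal P$ with $g_{p^*(x)}\ge\min\{\delta,g\}$. Then every strategy has expected risk at least $\kappa_1\Psi(n,m)$ on some problem $(w,\phi)$ such that $\|w-e_1\|\le r$ and $|\phi(x)|=p^*(x)$ for all noncritical $x$.*

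*Proof:* Let $\mathcal V$ be a maximal $1/64$-separated subset of the unit ball of $e_1^\perp$. Comparing volumes gives $|\mathcal V|\ge64^{d-1}\ge e^{2d}$. For $u\in\mathcal V$, define two labelers consistent with the direction of $w_u$:

- $\phi_u^0(x)=T_{p^*(x)}(w_u,x)$.
- $\phi_u^1(x)=T_p(w_u,x)$ if $x$ is critical at $p$ and this set is a candidate. Otherwise $\phi_u^1(x)=\phi_u^0(x)$.

Draw $U$ uniformly from $\mathcal V$, and label with the $\rho$-mixture of $\phi_U^0$ and $\phi_U^1$, where
$$\rho=\min\Big\{1,\ \frac d{3\min\{n,mG\}}\Big\}.$$

*Step 1: the usual labels.* For a fixed instance $x$, let $q(x)$ be the probability over $U$ that $\phi_U^0(x)\ne T_{p^*(x)}(e_1,x)$. The binary entropy of $q$ is at most $2\sqrt q$, and there are at most $2^A$ labels. Hence
$$H(\phi_U^0(x))\le2\sqrt{q(x)}+Aq(x)\le2A\sqrt{q(x)}.$$
The two sets can differ only if $rU\cdot(x_j-x_i)\ge\min\{\delta,g\}$ for some $i,j$. Given the $e_1$-scores, this has probability at most $A^2\exp(-\min\{\delta,g\}^2/(4r^2))$. By Jensen's inequality,
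$$\mathbb E_xH(\phi_U^0(x))\le2A^2\Big(e^{-\delta^2/(8r^2)}+\mathbb E\,e^{-g^2/(8r^2)}\Big).\tag{2}$$
Let $Z$ be an independent standard exponential variable. Lemma 2(a) and $\mathbb EZ^{s/2}\le\sqrt{s!}$ give
$$\mathbb E\,e^{-g^2/(8r^2)}=\mathbb P(g\le r\sqrt{8Z})\le(2Ar\sqrt s)^s\le\Big(\frac{s^2}{32A^2}\Big)^s\frac dm\le\frac d{8A^2m}.$$
The last two inequalities use $r\le s^{3/2}(d/m)^{1/s}/(64A^3)$ and $(2A/s)^s\ge A$. Let $D$ be the list of the labels $\phi_U^0(x)$ of all $m$ pool members. By (2) and subadditivity, $H(D\mid\text{pool})\le d/2$.

*Step 2: the occasional labels.* Let $W$ consist of the pool, its coins and the internal randomness of the strategy. It is independent of $U$. Given $W$, $D$ and the earlier answers, the next answer is determined unless the queried instance is critical and has coin 1. In that case it takes at most three values.

The coin of an unqueried instance is independent of everything the strategy has seen. So the expected number of such queries is at most $\rho n$. It is also at most $\rho mG$, the expected number of such instances in the pool. The chain rule gives
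$$I(U;W,\text{answers})\le H(D\mid W)+H(\text{answers}\mid W,D)\le\frac d2+\rho\min\{n,mG\}\ln3\le d.$$

*Step 3: decoding.* Let $\epsilon_u(\bar f)$ be the risk of $\bar f$ under $\phi_u^1$. No ordering has two different initial segments of the same size. Lemma 4 therefore gives $\epsilon_u(\bar f)+\epsilon_{u'}(\bar f)\ge\kappa G/2$ for every $\bar f$ and all $u\ne u'$ in $\mathcal V$.

Let $\hat U$ minimize $\epsilon_u(\bar f)$, where $\bar f$ is the output of the strategy. By Fano's inequality,
$$\mathbb P(\hat U\ne U)\ge1-\frac{d+\ln2}{2d}\ge\frac14.$$
On this event $\epsilon_U(\bar f)\ge\kappa G/4$. So the expected risk under the mixture is at least $\kappa\rho G/16$.

Finally,
$$\rho G=\min\Big\{G,\ \frac13\max\Big\{\frac{dG}n,\frac dm\Big\}\Big\},\qquad G\ge\frac{(s/A)^3\mu}{256^2K}.$$
Since $\mu\ge d/m$ and $d\le n$, it follows that $\rho G\ge\Psi(n,m)/(6\cdot256^2K)$. Fix a value of $U$ on which the expected risk is at least its average, normalize $w_U$, and apply Lemma 5. ∎

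**Theorem 7.** *For all $d\le n\le m$,*
$$R(n,m)\ \ge\ \kappa_1\Big(\frac sA\Big)^3\Big(\frac dm+\frac dn\min\Big\{1,\sqrt s\Big(\frac dm\Big)^{1/s}\Big\}\Big).$$
*In particular, in the unrestricted case, $R(n,m)\ge\kappa_1d/(8n)$ whenever $d\le n\le m\le d(A-1)^{(A-1)/2}$.*

*Proof:* Apply Proposition 6 with $\delta=\infty$, letting $p^*(x)$ be the position of the largest allowed gap. Under the conditions of the second claim, $\mu=1$ and $s/A\ge1/2$. ∎

### 3.3 Fixed Problems and Long Lists

The hard problem of Theorem 7 depends on $n$ and $m$. In classification, such bounds can be much worse than the asymptotic rate on each fixed problem [3]. That does not happen here.

**Theorem 8.** *Fix $A$, $d$ and $\mathcal P$. Let $d\le n_k\le m_k$ with $m_k\to\infty$, and choose any strategy for each $(n_k,m_k)$. There is a single problem on which the $k$-th expected risk exceeds $\kappa_1\Psi(n_k,m_k)/2$ for infinitely many $k$.*

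*Proof:* Give the set of problems, up to almost sure equality, the metric $\|w-w'\|+\mathbb P(\phi\ne\phi')$. This space is complete. Indeed, the labelers of a Cauchy sequence converge in probability, and their limit is consistent with the limiting direction because ties have probability zero.

The $k$-th expected risk is $(m_k+1)$-Lipschitz in this metric. So the set $O_k$ on which it exceeds $\kappa_1\Psi(n_k,m_k)/2$ is open. By Baire's theorem, it suffices to show that $\bigcup_{k\ge k_0}O_k$ is dense for every $k_0$.

Take any problem, and choose coordinates so that it is $(e_1,\phi_0)$. Fix $\delta>0$. Let $p^*(x)=|\phi_0(x)|$ if the gap at that position is at least $\delta$, and otherwise let $p^*(x)$ be the position of the largest allowed gap. Since $r=O(m_k^{-1/s})$, for all large $k$ we have $r<\delta$ and Proposition 6 applies.

It gives $(w,\phi)\in O_k$ with $\|w-e_1\|\le r$. Moreover, $\phi(x)=\phi_0(x)$ unless $\min_pg_p<\delta$ or $\bar f_w(x)\ne\bar f_{e_1}(x)$. The probability of these two events tends to zero as $k\to\infty$ and then $\delta\to0$. ∎

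By (1), Theorems 7 and 8 hold for the rank loss with an extra factor $4/A^2$. For long lists, the following bound depends only logarithmically on $A$, at the price of the factor $d$.

**Theorem 9.** *In the unrestricted case, if $1\le n\le m$ and $A\ge\ln m+5$, then*
$$R_{Rloss}(n,m)\ge\frac{\kappa_2}{n\ln^4(Am)}.$$

*Proof:* Set $k=\lceil\ln(8m)\rceil\le A-1$, and
$$L=\sqrt{2\ln(16Am)},\qquad a=\frac1{2ekL},\qquad J=\Big\lceil\frac{8\pi L}a\Big\rceil.$$
Consider the directions $w=e_1$ and $w'=e_1+\tan(\pi/J)e_2$.

We first show that they almost always share an initial segment. The first two coordinates of all the $x_i$ lie in $[-L,L]$, except with probability $1/(8m)$. A standard Gaussian conditioned to exceed $\tau\le L$ has density at most $L+1\le2L$. So, given the sorted $e_1$-scores $t_{p+1},\dots,t_A$ with $t_{p+1}\le L$, the event $g_p\le a$ has probability at most $2pLa$. Applying this for $p=1,\dots,k$ gives
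$$\mathbb P(t_1\le L\text{ and }g_1,\dots,g_k\le a)\le(2kLa)^k\le\frac1{8m}.$$
Outside these two events some gap exceeds $a$, while passing from $w$ to $w'$ changes score differences by at most $2L\tan(\pi/J)<a$. So, except with probability $1/(4m)$, we have $T_p(w,x)=T_p(w',x)$ for some $p\in\mathcal P$.

For each of the two directions, let $\phi^0$ be the smallest such common set, or its own $T_1$ if there is none. Let $\phi^1$ be its own $T_h$, where $h=\lfloor A/2\rfloor$, and take $\rho=1/(4n)$. Run the strategy on the two mixtures with the same pool, coins and internal randomness. With probability at least $1/2$, every pool member has a common set and every queried coin is 0. The two outputs are then equal.

Let $S=|T_h(w,x)\setminus T_h(w',x)|$. The two labels $\phi^1$ order $S^2$ pairs in opposite ways. For any ranking function, the two risks therefore sum to at least $\rho\,\mathbb ES^2/(h(A-h))$. Rotating $w$ to $-w$ in $J$ steps of angle $\pi/J$ replaces $T_h$ by a disjoint set. The triangle inequality and rotation invariance give $\mathbb ES\ge h/J$.

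Since $h/(A-h)\ge1/2$, the sum of the two risks is at least $\rho/(2J^2)$. One of the mixtures thus has expected risk at least $1/(32nJ^2)$. As $J=O(\ln^2(Am))$, Lemma 5 concludes the proof. ∎

## 4 A Matching Selective Sampling Strategy

In this section, we attain the rate of Theorem 7. The strategy first locates $w$ using instances whose *largest* allowed gap is small. It then spends the remaining labels near the rankings' decision boundaries, where the *smallest* gap is small.

The first phase adapts margin-based localization [9,4]. The second combines the relaxation method [14] with margin-dependent random queries, as in [6]. The third uses the following form of the classical leave-one-out bound [15].

### 4.1 The Algorithm

Given labeled instances, the *hard-margin vector* is the $u$ of least norm such that $u\cdot(x_j-x_i)\ge1$ for every relevant $j$ and irrelevant $i$ of every instance. It exists almost surely, because a multiple of $w$ is feasible.

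**Lemma 10.** *Fix a problem and a measurable set $\mathcal B$. Draw $T$ instances, and let $u$ be the hard-margin vector of those in $\mathcal B$. The probability that a fresh instance lies in $\mathcal B$ and is misranked by $\bar f_u$ is at most $d/(T+1)$.*

*Proof:* Consider the hard-margin vector obtained from all $T+1$ instances. By the optimality conditions and Carathéodory's theorem, it is a nonnegative combination of at most $d$ vectors of active constraints. Removing an instance that supplies none of them leaves the solution unchanged. That instance is then ranked correctly if it lies in $\mathcal B$. The result follows by exchangeability. ∎

Let $v$ be a unit vector or zero, and let $\Pi$ be the orthogonal projection on $v^\perp$. Put $N=\lceil C_0A^4d\rceil$, with $C_0$ large enough.

**Definition 11 (Regular batch).** *A batch of $N$ instances is regular for $v$ if both of the following hold.*

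1. *For every $w'\in\mathbb R^d$, at least half of its instances satisfy $|w'\cdot(x_i-x_j)|\ge\|\Pi w'\|/(2A^2)$ for all $i\ne j$.*
2. *The matrix whose rows are its $NA$ vectors $\Pi x_i$ has operator norm at most $8\sqrt{NA}$.*

Regularity does not depend on the labels. A *round* with center $v$ and tolerance $\gamma$ reads fresh pool instances and keeps those with $g(v,x)\le\gamma$. It groups them into batches of $N$, discards batches until one is regular, and asks for the labels of that batch.

For each instance of the batch, the round forms $z=x_j-x_i$. Here $j$ is a relevant alternative of lowest $v$-score, and $i$ is an irrelevant alternative of highest $v$-score. The round returns $b=\Pi\bar z$, where $\bar z$ is the mean of these vectors.

We also set $\alpha=1/(6A^2)$, $B=12\sqrt A$ and $\lambda=(1-\alpha^2/(4B^2))^{1/2}$. Finally, we use a normalized form of Brinker's extended margin:
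$$M(v,x)=\sqrt d\,\min_{i\ne j}\frac{|v\cdot(x_i-x_j)|}{\|x_i-x_j\|}.$$

---

**Algorithm 1.** Largest gap first, smallest gap second

**Input:** A pool of $m$ instances and a budget $n$, with $12\le n\le m$.

**Initialize:** $v\leftarrow e_1$ and $r\leftarrow2$.

**Phase 1.** Interrupt this phase as soon as it would exceed $m/3$ instances or $n/3$ labels.

- Run a round with center $0$ and tolerance $1$. Set $v\leftarrow b/\|b\|$ and $r\leftarrow\sqrt2$.
- **repeat:** Run a round with center $v$ and tolerance $\alpha r/2$. Replace $v$ by the normalization of $v+\frac{\alpha r}{2B^2}b$, and set $r\leftarrow\lambda r$.

**Phase 2.** Set $\beta=\min\{1,2A^2r\}$, $T=\lfloor\min\{m/3,\,n/(12\beta)\}\rfloor$ and $v_1=v$. For $l=1,\dots,T$:

- Read a fresh $x$ and ask for its label with probability $\min\{1,r^2/M(v_l,x)^2\}$.
- If this reveals a relevant $j$ and an irrelevant $i$ with $v_l\cdot(x_j-x_i)<0$, let $v_{l+1}$ be the projection of $v_l$ on $(x_j-x_i)^\perp$. Otherwise let $v_{l+1}=v_l$.

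**Phase 3.** Draw $\hat v$ uniformly from $v_1,\dots,v_T$, and let $\mathcal B=\{x:M(\hat v,x)\le r\}$. Read $T$ fresh instances, ask for the labels of those in $\mathcal B$, and compute their hard-margin vector $u$.

**Output:** $\bar f_u$ on $\mathcal B$ and $\bar f_{\hat v}$ elsewhere. If the budget would be exceeded, stop and output any ranker.

---

### 4.2 Risk Bound and Label Complexity

**Lemma 12.** *Given the past, each batch of a round is regular with probability at least $1/2$.*

*Proof:* Selection depends only on the $v$-scores. So the kept instances are i.i.d., and their projections $\Pi x_i$ are standard Gaussian in $v^\perp$ and independent of those scores.

Given the scores, $w'\cdot(x_i-x_j)$ is Gaussian with variance $2\|\Pi w'\|^2$. A fixed pair thus violates the inequality in condition 1 with probability at most $1/(2A^2)$. These probabilities sum to at most $1/4$ over all unordered pairs.

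For each pair, the violations are membership in a slab, and slabs have VC dimension $O(d)$. For a class of VC dimension $V$, the expected largest deviation between empirical and true probabilities is at most $C\sqrt{V/N}$ [16, Thm. 8.3.23]. The sum of these deviations over all pairs has mean at most $CA^2\sqrt{d/N}\le1/16$. By Markov's inequality, condition 1 fails with probability at most $1/4$.

A standard Gaussian $k\times l$ matrix has expected operator norm at most $\sqrt k+\sqrt l$ [16, Thm. 7.3.1]. Since $d\le NA$, condition 2 also fails with probability at most $1/4$. ∎

**Lemma 13.** *At the end of Phase 1, $\|w-v\|\le r$ almost surely, and*
$$\mathbb E\,r\le A^C(d/m)^{1/s}+4e^{-n/(A^Cd)}.$$

*Proof:* Every $z$ satisfies $w\cdot z>0$. If its instance has $p$ relevant alternatives, the choice of $i$ and $j$ also gives $v\cdot z\le g_p(v,x)\le\gamma$. Regularity then yields
$$w\cdot\bar z\ge\frac{\|\Pi w\|}{4A^2},\qquad v\cdot\bar z\le\gamma,\qquad\|b\|\le8\sqrt{NA}\,\sqrt{2/N}\le B.\tag{3}$$
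In the first round $w\cdot b>0$, so afterwards $\|w-v\|\le\sqrt2$.

In a later round, suppose that $y=\|w-v\|\le r\le\sqrt2$. Then $0\le w\cdot v\le1$ and $\|\Pi w\|\ge y/\sqrt2$. By (3),
$$w\cdot b=w\cdot\bar z-(w\cdot v)(v\cdot\bar z)\ge\alpha y-\alpha r/2.$$
Put $\eta=\alpha r/(2B^2)$. Since $v\cdot b=0$,
$$\|w-v-\eta b\|^2\le y^2-2\eta\alpha(y-r/2)+\eta^2B^2.$$
The right side is convex in $y$. It equals $\lambda^2r^2$ at $y=r$, and $3\alpha^2r^2/(4B^2)\le\lambda^2r^2$ at $y=0$. Since $\|v+\eta b\|\ge1$, normalizing projects this vector on the unit ball and cannot increase its distance to $w$. This proves the first claim.

For the second claim, fix $t\in(0,2)$ and imagine an unlimited pool and budget. Since $1/(1-\lambda)=O(A^5)$, reaching $r\le t$ takes at most $\frac13A^Cd\ln(4/t)$ labels. This fits in the budget when $t\ge t_1:=4e^{-n/(A^Cd)}$.

Consider a round that keeps each instance with probability $F$. Its number of batches is geometric, with second moment at most 6 by Lemma 12. The waiting times between kept instances are independent of their values and have second moment at most $2/F^2$. So the number of instances read has $L^2$ norm at most $4N/F$.

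By Lemma 2(c), a round at radius $r$ has $F\ge\frac12(\alpha r/(4\sqrt A))^s$. By Minkowski's inequality, the total number of instances read before $r\le t$ has $L^2$ norm at most
$$4N+\frac{8N}{1-\lambda}\Big(\frac{4\sqrt A}{\alpha t}\Big)^s\le\frac d3\Big(\frac{A^C}t\Big)^s.$$
Let $t_2=A^C(d/m)^{1/s}$. Markov's inequality shows that the final radius satisfies $\mathbb P(r>t)\le(t_2/t)^{2s}$ for $t\ge t_1$. Integrating gives $\mathbb Er\le t_1+2t_2$. ∎

**Theorem 14.** *For all $d\le n\le m$,*
$$R(n,m)\ \le\ 12\,\frac dm+A^C\,\frac dn\Big(\frac dm\Big)^{1/s}+A^Ce^{-n/(A^Cd)}.$$

*Proof:* For $n<12$ the bound exceeds 1 when $C$ is large. Otherwise run Algorithm 1, condition on Phase 1, and at first ignore the budget.

*Errors outside $\mathcal B$.* Each update in Phase 2 projects $v_l$ on a halfspace containing $w$, and moves it by at least $M(v_l,x)/\sqrt d$. It therefore decreases $\|w-v_l\|^2$ by at least $M(v_l,x)^2/d$.

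Let $q_l$ be the probability, given $v_l$, that $M(v_l,x)>r$ and $\bar f_{v_l}$ misranks $x$. Such an instance triggers an update with probability $r^2/M(v_l,x)^2$. So the expected decrease at step $l$ is at least $r^2\,\mathbb Eq_l/d$. The total decrease is at most $r^2$, which gives $\sum_l\mathbb Eq_l\le d$. Hence errors outside $\mathcal B$ contribute at most $d/T$ to the expected risk.

*Errors inside $\mathcal B$.* These contribute at most $d/T$ by Lemma 10. The total is at most
$$\frac{2d}T\le12\,\frac dm+48\,\beta\,\frac dn.\tag{4}$$

*The budget.* We claim that, given the past, each of the $2T$ instances is queried with probability at most $\beta$. This is trivial if $\beta=1$. Otherwise $r\le1/8$, so $\|v_l\|\ge1/2$.

For $\omega$ uniform on the unit sphere, $\mathbb P(\sqrt d\,|\omega_1|\le\tau)\le\tau$. A union bound over pairs gives $\mathbb P(M(v_l,x)\le\tau)\le A^2\tau$. Thus $\mathbb P(\mathcal B)\le\beta$, and the query probability in Phase 2 is
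$$\int_0^1\mathbb P\big(M(v_l,x)<r/\sqrt y\big)\,dy\le2A^2r=\beta.$$
The number $Q$ of queries in Phases 2 and 3 therefore satisfies $\mathbb Ee^Q\le e^{2T\beta(e-1)}\le e^{n/3}$. So $\mathbb P(Q>2n/3)\le e^{-n/3}$.

Add this probability to (4), average over Phase 1, and apply Lemma 13 with $\beta\le2A^2r$. ∎

**Corollary 15.** *Both statements hold for the zero-one cost and for the rank loss.*

*(i) If $m\ge d$ and $A^Cd\ln(2m/d)\le n\le m$, the minimax risk is within a factor $A^C$ of*
$$\frac dm+\frac dn\Big(\frac dm\Big)^{1/s}.$$

*(ii) For each $A$ there is $\varepsilon_A>0$ such that, for $\varepsilon\le\varepsilon_A$ and $m\ge36d/\varepsilon$, the least budget with minimax risk at most $\varepsilon$ is*
$$\Theta\Big(d\ln\frac1\varepsilon+\frac d\varepsilon\Big(\frac dm\Big)^{1/s}\Big).$$
*The implied constants depend only on $A$.*

*Proof:* (i) Under the condition on $n$, the last term of Theorem 14 is at most $d/m$. Combine this with Theorem 7 and (1).

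(ii) A large enough multiple of the displayed budget makes each term of Theorem 14 at most $\varepsilon/3$. If that budget exceeds $m$, label the whole pool and use Lemma 10.

By (1), it suffices to prove the lower bound for $c_{0/1}$, and we do so without any condition on $m$. For the first term we use the counting argument of [13]. Fix $p\in\mathcal P$ and let $\phi=T_p(w,\cdot)$. Apply Lemma 4 with allowed set $\{p\}$, $u=0$ and $\|u'\|=1$. It shows that two directions at an angle $\theta$, small enough in terms of $A$, give different labels with probability at least $\kappa\theta/512$.

A small spherical cap thus contains $(a/\varepsilon)^{d-1}$ directions whose labels differ pairwise with probability greater than $8\varepsilon$, where $a>0$ depends only on $A$. A strategy with expected risk at most $2\varepsilon$ identifies a uniformly chosen one of them with probability at least $1/2$. It sees one of at most $2^{An}$ answer sequences, so $2^{An+1}\ge(a/\varepsilon)^{d-1}$.

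For small $\varepsilon$, this gives the first term and also $n\ge d$. Theorem 7 then gives the second term. ∎

## 5 Conclusion

We determined, up to factors depending on $A$, the trade-off between labels and pool size for noise-free linear label ranking with Gaussian features. For fixed $A$ and $s\ge2$, a label complexity of order $d\ln(1/\varepsilon)$ is possible exactly when the pool has size at least of order $d/(\varepsilon\ln(1/\varepsilon))^s$. This limit applies to every selection rule, including the improvements proposed in [2].

The main limitation is that the lower bounds are worst-case statements. They use irregular labelers and small constants, so they do not contradict the savings measured in [2]. A polynomial gap in $A$ also remains in Corollary 15(i). Algorithm 1 returns a combination of two linear rankers, and we make no claim about the running time of its regularity test.

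On the other hand, the analysis identifies what helps. The exponent counts the allowed numbers of relevant alternatives, so fixing that number in advance restores the rate of classification. It remains open which weaker regularity conditions on the labeler have the same effect.
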